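# Jacobian Nonsingularity in Nonlinear Conic Programming Problems and a Characterization of Symmetric Cones

Claude

*Autonomous unpublished manuscript*

This paper studies Clarke's generalized Jacobian of the Karush–Kuhn–Tucker (KKT) system for finite-dimensional problems with $C^{1,1}$ data and a closed convex constraint set. First, we give a necessary and sufficient condition for all its elements to be nonsingular at a local minimizer. Over a symmetric cone, this condition consists of constraint nondegeneracy and the strong second-order sufficient condition, and at local minimizers it is equivalent to strong regularity. Next, we prove that symmetric cones are the only homogeneous cones with this property. Over every other homogeneous cone, some quadratic function has a nondegenerate, strictly complementary and strongly regular local minimizer at which the strong second-order sufficient condition holds and the Jacobian contains a singular element. The proof also shows that a homogeneous cone is $C^2$-cone reducible if and only if it is symmetric. Finally, we apply the criterion to a generalized Newton method.

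## 1. Introduction

We consider the problem

$$\min_{x\in X} f(x)\quad\text{s.t.}\quad G(x)\in D, \tag{1}$$

where $X$ and $Y$ are finite-dimensional inner product spaces and $D\subset Y$ is closed and convex. The functions $f:X\to\mathbb R$ and $G:X\to Y$ are of class $C^{1,1}$, that is, their derivatives are locally Lipschitz. The constraints $h(x)=0$, $g(x)\in K$ correspond to $D=\{0\}\times K$. With $L(x,\lambda)=f(x)+\langle\lambda,G(x)\rangle$ and the metric projector $\Pi_D$, the KKT points are the zeros of

$$F(x,\lambda)=\big(\nabla_xL(x,\lambda),\ G(x)-\Pi_D(G(x)+\lambda)\big). \tag{2}$$

Nonsingularity of all elements of Clarke's Jacobian $\partial F$ is the standard hypothesis for Newton methods applied to (2). It implies strong regularity in the sense of Robinson [1].

When $D$ is polyhedral, the relations between these properties and second-order conditions are classical; for nonlinear programs with $C^{1,1}$ data, see Klatte and Tammer [2]. Bonnans and Ramírez [3] and Sun [4] treated second-order cone and semidefinite programs. Kong, Tunçel and Xiu [5] treated linear symmetric cone programs. Wang and Kong [6, Theorem 2] proved that, for $C^2$ data and a symmetric cone, constraint nondegeneracy and the strong second-order sufficient condition imply nonsingularity.

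When $D$ is $C^2$-cone reducible [7, Definition 3.135], Ma and Sun [8] showed that strong regularity is equivalent to the Aubin property. Tang and Wang [9] proved that it is equivalent to Jacobian nonsingularity at local minimizers under two further assumptions. Ouyang and Milzarek [10] obtained related results for decomposable functions under an additional geometric assumption. For arbitrary convex $D$ and $C^2$ data, the works [11–13] describe strong variational sufficiency and primal-dual stability through quadratic bundles.

Homogeneous cones are the natural next class after symmetric cones, obtained by dropping self-duality. They include sparse semidefinite cones with homogeneous chordal patterns and their duals [14]. This paper determines how far the theorem of Wang and Kong extends within this class.

Our main result, Theorem 3, says that the theorem holds over a homogeneous cone if and only if the cone is symmetric. In every other case it fails even at a strictly complementary, strongly regular local minimizer. To our knowledge, this characterization is new. It rests on an exact nonsingularity criterion at local minimizers, valid for every closed convex $D$ and for $C^{1,1}$ data (Theorem 1). For symmetric cones, this criterion lowers the smoothness required in [6] from $C^2$ to $C^{1,1}$ and supplies the converse (Corollary 1).

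Section 2 recalls the structure of homogeneous cones and introduces two curvature functions. Section 3 proves the nonsingularity criterion, and Section 4 proves the main result. Section 5 applies the criterion to Newton's method.

## 2. Preliminaries

For a locally Lipschitz map $\Phi$, let $\partial_B\Phi$ be the set of limits of nearby derivatives and let $\partial\Phi=\operatorname{conv}\partial_B\Phi$. From [15] we use the upper semicontinuity of $\partial\Phi$, the inverse function theorem, and the mean value theorem

$$\Phi(\tilde u)-\Phi(u)\in\big(\operatorname{conv}\partial\Phi([u,\tilde u])\big)(\tilde u-u).$$

A null set of points may be ignored in the definition of $\partial\Phi$ [16]. Every $V\in\partial\Pi_D(z)$ is self-adjoint with $0\preceq V\preceq I$, since $\Pi_D$ is the nonexpansive gradient of a convex function.

The following fact comes from an open cover argument.

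**(C)** If a sequence of lower semicontinuous functions on a compact set increases pointwise to a positive function, then some member of the sequence is positive.

### 2.1. Homogeneous Cones

A closed convex cone is *proper* if it is pointed and has interior points. A proper cone is *homogeneous* if its linear automorphisms act transitively on its interior. It is *symmetric* if, in addition, it is self-dual for some inner product. Equivalently, it is the cone of squares of a Euclidean Jordan algebra [17].

We need two structure theorems, due to Ishi [18] and Vinberg [19], respectively.

**Proposition 1.** *(a) For every homogeneous cone $K$ there are integers $n_1,\dots,n_r$ and subspaces $\mathcal M_{lk}\subset\mathbb R^{n_l\times n_k}$, $k<l$, such that*

$$\mathcal M_{lk}\mathcal M_{ki}\subset\mathcal M_{li},\quad \mathcal M_{li}\mathcal M_{ki}^T\subset\mathcal M_{lk}\quad(i<k<l),\qquad BB^T\in\mathbb R I\quad(B\in\mathcal M_{lk}), \tag{3}$$

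*and $K$ is linearly isomorphic to $\{y\in Y:y\succeq0\}$. Here $Y$ consists of the symmetric block matrices with diagonal blocks $x_jI_{n_j}$ and with $(l,k)$ block in $\mathcal M_{lk}$.*

*(b) If all the numbers $d_{lk}=\dim\mathcal M_{lk}$ are equal, then $K$ is symmetric.*

In this realization we use the trace inner product, and $P$ denotes the orthogonal projection of symmetric matrices onto $Y$. Since $I\in Y$, the polar cone is $K^\circ=\{-P\Lambda:\Lambda\succeq0\}$.

Let $E_j\in Y$ be the identity on the $j$th diagonal block and zero elsewhere. For $B\in\mathcal M_{lk}$, let $\hat B\in Y$ have $B$ in position $(l,k)$, $B^T$ in position $(k,l)$, and zeros elsewhere. We call $B$ a *unit* if $BB^T=I$.

Let $\mathcal T$ be the algebra of block lower triangular matrices with scalar diagonal blocks and $(l,k)$ block in $\mathcal M_{lk}$. By (3), $Ty+yT^T\in Y$ for $T\in\mathcal T$ and $y\in Y$. Hence $y\mapsto e^Tye^{T^T}$ is an automorphism of $K$. Differentiating along these automorphisms gives

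$$\operatorname{tr}(\lambda Ty)=0\qquad(\lambda\in N_K(y),\ T\in\mathcal T). \tag{4}$$

Write $k\prec l$ if $k<l$ and $d_{lk}>0$. A product of units is a unit. Therefore $\prec$ is transitive, and for $i<k<l$,

$$i\prec k\ \Rightarrow\ d_{lk}\le d_{li},\qquad k\prec l\ \Rightarrow\ d_{ki}\le d_{li}. \tag{5}$$

Any renumbering of the indices that is compatible with $\prec$ preserves (3).

A triple $i<k<l$ is *unbalanced* if at least two of $d_{ki},d_{li},d_{lk}$ are nonzero and the three are not all equal. By (5), this happens exactly when the triple is of at least one of the following types:

$$\text{I: } i\prec k\text{ and }d_{li}>d_{lk};\qquad\text{II: } k\prec l\text{ and }d_{li}>d_{ki}.$$

**Lemma 1.** *A homogeneous cone that is not symmetric has an unbalanced triple.*

*Proof.* If there is no such triple, comparability under $\prec$ is an equivalence relation, and $d_{lk}$ is constant on each class. Then $K$ is a product of cones covered by Proposition 1(b). □

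### 2.2. Two Curvature Functions

Fix $\bar\lambda\in N_D(\bar y)$, and put $\mathcal V=\partial\Pi_D(\bar y+\bar\lambda)$ and $\mathcal V_B=\partial_B\Pi_D(\bar y+\bar\lambda)$.

An *admissible sequence* consists of numbers $t\downarrow0$ and pairs $(y,\lambda),(\tilde y,\tilde\lambda)\in\operatorname{gph}N_D$, both converging to $(\bar y,\bar\lambda)$. We suppress the sequence index and write $\Delta y=\tilde y-y$, and likewise for other quantities. By the definition of normals,

$$0\le-\langle\lambda,\Delta y\rangle\le\langle\Delta y,\Delta\lambda\rangle. \tag{6}$$

For self-adjoint $V$ with $0\preceq V\preceq I$, set

$$Q_V(w)=\sup_v\{2\langle v,w\rangle-\langle v,Vv\rangle\}-\|w\|^2 .$$

Then $Q_V(Vv)=\langle Vv,v-Vv\rangle$, and $Q_V=+\infty$ off the range of $V$. This function is lower semicontinuous in $(V,w)$ and decreases as $V$ increases.

**Definition 1.** Let $s(w)$ be the least limit of $\langle\Delta y,\Delta\lambda\rangle/t^2$ over admissible sequences with $\Delta y/t\to w$, and $+\infty$ if there are none. Let

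$$\Upsilon(w)=\min_{V\in\mathcal V}Q_V(w).$$

Let $\mathcal P$ be the set of limits of $(\Delta y,\Delta\lambda)/t$ along admissible sequences, and put

$$Z=\{w:(w,0)\in\mathcal P\},\qquad\mathcal N=\{\mu:(0,\mu)\in\mathcal P\}.$$

The function $\Upsilon$ is the one used by Tang and Wang [9]. The function $s$ serves here in place of Rockafellar's quadratic bundle [11], and $\mathcal P$ is the graph of the strict derivative of $N_D$.

The function $s$ is nonnegative, lower semicontinuous, even and homogeneous of degree two. Replacing $\bar\lambda$ by $\rho\bar\lambda$, with $\rho>0$, multiplies $s$ by $\rho$ and leaves $Z$ and $\mathcal N$ unchanged. A linear isomorphism $M$ of $Y$ sends $(y,\lambda)$ to $(My,(M^*)^{-1}\lambda)$, $s$ to $s\circ M^{-1}$, and $Z$ to $MZ$. Thus convexity of $s$ and linearity of $Z$ do not depend on the inner product.

**Lemma 2.** *The following statements hold.*

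*(a) $\Upsilon\le s\le Q_V$ for every $V\in\mathcal V_B$.*

*(b) $\min_{V\in\mathcal V}\langle v,(I-V)v\rangle=\min_w\{s(w)+\|v-w\|^2\}$ for every $v$.*

*(c) $\Upsilon+\|\cdot\|^2$ is the closed convex envelope of $s+\|\cdot\|^2$.*

*(d) $Z=\{w:s(w)=0\}$ and $\mathcal N=\bigcup_{V\in\mathcal V}\ker V$.*

*Proof.* Let $V=\lim\Pi_D'(z_k)\in\mathcal V_B$. Take the pairs $(\Pi_D(z),z-\Pi_D(z))$ at $z=z_k$ and $z=z_k+t_kv$, with $t_k$ sufficiently small. They show that

$$(Vv,v-Vv)\in\mathcal P\qquad(V\in\mathcal V_B), \tag{7}$$

and hence that $s\le Q_V$.

Along any admissible sequence, the mean value theorem gives

$$\Delta y=V_k(\Delta y+\Delta\lambda), \tag{8}$$

where all cluster points of $V_k$ lie in $\mathcal V$. Thus $Q_{V_k}(\Delta y/t)=\langle\Delta y,\Delta\lambda\rangle/t^2$. Lower semicontinuity gives $\Upsilon\le s$, which proves (a).

The minimum on the left of (b) is attained at some $V\in\mathcal V_B$. Choosing $w=Vv$ and using (a) proves "$\ge$". The definition of $Q_V$ gives $Q_V(w)+\|v-w\|^2\ge\langle v,(I-V)v\rangle$. Together with $\Upsilon\le s$, this proves "$\le$".

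Since $\mathcal V$ is compact and convex, the minimax theorem gives

$$\Upsilon(w)+\|w\|^2=\sup_v\Big\{2\langle v,w\rangle-\max_{V\in\mathcal V}\langle v,Vv\rangle\Big\}.$$

By (b), the inner maximum equals $\sup_u\{2\langle v,u\rangle-\|u\|^2-s(u)\}$. The right side is therefore the biconjugate of $s+\|\cdot\|^2$, which proves (c).

Clearly $s=0$ on $Z$. If $s(w)=0$, then (b) gives $Vw=w$ for some $V\in\mathcal V_B$, so $w\in Z$ by (7). If $\mu\in\mathcal N$, then (8) gives $V\mu=0$ for some $V\in\mathcal V$. Conversely, if a convex combination of elements of $\mathcal V_B$ annihilates $\mu$, then one of them does, by positive semidefiniteness. Then (7) gives $\mu\in\mathcal N$. □

**Lemma 3.** *Suppose that $D=\Xi^{-1}(D_0)$ near $\bar y$, where $D_0$ is closed and convex, $\Xi$ is $C^2$, and $J=\Xi'(\bar y)$ is onto. Write $\bar\lambda=J^*\bar\mu$, and let $\mathcal P_0$ be the set $\mathcal P$ for $D_0$ at $(\Xi(\bar y),\bar\mu)$. Then*

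$$\mathcal P=\big\{\big(w,\ J^*\nu+\nabla^2\langle\bar\mu,\Xi\rangle(\bar y)\,w\big):(Jw,\nu)\in\mathcal P_0\big\}.$$

*Proof.* The normals to $D$ at $y$ near $\bar y$ are the vectors $\lambda=\Xi'(y)^*\mu$ with $\mu\in N_{D_0}(\Xi(y))$. Here $\mu$ is a $C^1$ function of $(y,\lambda)$. Taking difference quotients gives "$\subset$". In suitable local coordinates $\Xi$ is a linear projection. Hence a sequence realizing $(Jw,\nu)$ lifts to one with $\Delta y/t\to w$, which gives "$\supset$". □

For symmetric cones, both curvature functions reduce to the linear-quadratic term of [6].

**Proposition 2.** *Let $D=K$ be the cone of squares of a Euclidean Jordan algebra with the trace inner product. Let $\bar y+\bar\lambda=\sum_j\theta_jc_j$ be a spectral decomposition, and let $\alpha,\beta,\gamma$ index the positive, zero and negative eigenvalues. Then, in terms of Peirce components,*

$$s(w)=\Upsilon(w)=\begin{cases}\displaystyle\sum_{j\in\alpha,\ l\in\gamma}\frac{|\theta_l|}{\theta_j}\|w_{jl}\|^2,& w_{\beta\gamma}=0,\ w_{\gamma\gamma}=0,\\[2mm] +\infty,&\text{otherwise,}\end{cases} \tag{9}$$

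*and $\mathcal N=(\operatorname{lin}T_K(\bar y))^\perp$.*

*Proof.* By [5] (see also [6, Proposition 1]), every $V\in\mathcal V$ acts as follows:

- as the identity on the $\alpha\alpha$ and $\alpha\beta$ blocks;
- as $\theta_j/(\theta_j-\theta_l)$ on the block $(j,l)\in\alpha\times\gamma$;
- as zero on the $\beta\gamma$ and $\gamma\gamma$ blocks;
- as an operator $0\preceq W\preceq I$ on the $\beta\beta$ block.

The elements $V_+$ and $V_-$ with $W=I$ and $W=0$ lie in $\mathcal V_B$. They are the limits of the derivatives at $\bar y+\bar\lambda\pm t\sum_{j\in\beta}c_j$. Thus $V_-\preceq V\preceq V_+$ on $\mathcal V$. Lemma 2 gives $Q_{V_+}=\Upsilon\le s\le Q_{V_+}$, which is (9). It also gives $\mathcal N=\ker V_-$. This is the sum of the $\beta\beta$, $\beta\gamma$ and $\gamma\gamma$ blocks, which equals $(\operatorname{lin}T_K(\bar y))^\perp$ by [6, Proposition 2]. □

## 3. Optimality Conditions and Nonsingularity

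Let $(\bar x,\bar\lambda)$ be a KKT point of (1). Put

$$\bar y=G(\bar x),\quad A=G'(\bar x),\quad \ell=L(\cdot,\bar\lambda),\quad\mathcal H=\partial(\nabla\ell)(\bar x),\quad q(d)=\min_{H\in\mathcal H}\langle d,Hd\rangle .$$

The elements of $\mathcal H$ are self-adjoint. The point is *strongly regular* if the solutions $(x,\lambda)$ of

$$\nabla_xL(x,\lambda)=a,\qquad\lambda\in N_D(G(x)+b) \tag{10}$$

near $(\bar x,\bar\lambda)$ form a single-valued Lipschitz function of $(a,b)$ near $0$. For $C^2$ data, this is equivalent to Robinson's definition. We use three conditions:

$$\ker A^*\cap\mathcal N=\{0\}, \tag{ND}$$

$$q(d)+s(Ad)>0\quad\text{for all }d\ne0, \tag{S}$$

$$q(d)+\Upsilon(Ad)>0\quad\text{for all }d\ne0. \tag{U}$$

Condition (ND) is the second-order qualification condition studied in [13]. By Lemma 2(a), (U) implies (S).

**Lemma 4.** *The set $\partial F(\bar x,\bar\lambda)$ consists of the operators*

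$$W_{H,V}(d,\mu)=\big(Hd+A^*\mu,\ Ad-V(Ad+\mu)\big),\qquad H\in\mathcal H,\ V\in\mathcal V.$$

*Under (ND) and (U), they are all nonsingular. If they are all nonsingular, the KKT point is strongly regular.*

*Proof.* After the $C^1$ change of variables $z=G(x)+\lambda$,

$$F=\big(\nabla\ell(x),-\Pi_D(z)\big)+\big(G'(x)^*(z-G(x)-\bar\lambda),\ G(x)\big).$$

The first summand has separated variables, so its generalized Jacobian is $\mathcal H\times(-\mathcal V)$. The second is strictly differentiable at the reference point, because $G'$ is Lipschitz and $z-G(x)-\bar\lambda$ vanishes there. This proves the formula.

The next step follows [4, 6]. If $W_{H,V}(d,\mu)=0$, then $Q_V(Ad)=\langle Ad,\mu\rangle$. Hence

$$0=\langle d,Hd\rangle+\langle Ad,\mu\rangle\ge q(d)+\Upsilon(Ad).$$

Condition (U) gives $d=0$. Then $V\mu=0$ and $A^*\mu=0$, so (ND) gives $\mu=0$.

Finally, apply the first computation to

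$$(x,\lambda,a,b)\mapsto\big(\nabla_xL-a,\ G+b-\Pi_D(G+b+\lambda),\ a,\ b\big).$$

Its generalized Jacobian consists of block triangular operators with diagonal blocks $W_{H,V}$ and $I$. The inverse function theorem gives strong regularity. □

For $C^2$ data, statements of the following kind are known [11–13], and the sufficiency argument is Rockafellar's [11]. We give a proof because we need the $C^{1,1}$ case.

**Proposition 3.** *Conditions (ND) and (S) hold if and only if $\bar x$ is a local minimizer and $(\bar x,\bar\lambda)$ is strongly regular. In that case, $f$ grows quadratically on the feasible set near $\bar x$.*

*Proof. Sufficiency.* The continuous functions $e_\sigma(v)=\min_w\{s(w)+\sigma\|v-w\|^2\}$ increase to $s$ as $\sigma\to\infty$. By (C), there is $\sigma$ with $q(d)+e_\sigma(Ad)>0$ for all $d\ne0$. Dividing $f$ and $\bar\lambda$ by $\sigma$ affects neither the hypotheses nor the conclusions, so we may assume $\sigma=1$. Lemma 2(b) then gives

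$$H+A^*(I-V)A\succ0\qquad(H\in\mathcal H,\ V\in\mathcal V). \tag{11}$$

Since $Q_V(w)\ge\langle w,(I-V)w\rangle$, condition (U) holds for the scaled problem. Lemma 4 gives strong regularity.

Put $\varphi(x)=f(x)+\frac12\operatorname{dist}^2(G(x)+\bar\lambda,D)-\frac12\|\bar\lambda\|^2$. Then $\varphi\le f$ on the feasible set, with equality at $\bar x$, and

$$\nabla\varphi(x)=\nabla\ell(x)+G'(x)^*\big(G(x)-\Pi_D(G(x)+\bar\lambda)\big).$$

By the mean value theorem and (11), $\langle\nabla\varphi(x),x-\bar x\rangle\ge c\|x-\bar x\|^2$ near $\bar x$ for some $c>0$. Integration gives quadratic growth.

*Necessity.* Let $(x(a,b),\lambda(a,b))$ be the local solution of (10), with Lipschitz constant $\kappa>0$. Suppose that $(\Delta y,\Delta\lambda)/t\to(0,\mu)$ and $A^*\mu=0$. The pair $(\bar x,\lambda)$ solves (10) for $a=A^*(\lambda-\bar\lambda)$ and $b=y-\bar y$, and similarly for $\tilde\lambda$. Hence $\|\Delta\lambda\|\le\kappa(\|A^*\Delta\lambda\|+\|\Delta y\|)$, so $\mu=0$. This proves (ND).

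The multiplier set at $\bar x$ is convex and has $\bar\lambda$ as an isolated point, so it equals $\{\bar\lambda\}$. Consequently $N_D(\bar y)\cap\ker A^*=\{0\}$, which is Robinson's constraint qualification. Consider

$$\min f(x)-\langle a,x\rangle\quad\text{s.t.}\quad G(x)+b\in D. \tag{12}$$

For small $(a,b)$, every local minimizer of (12) close to $\bar x$ has a multiplier close to $\bar\lambda$. It therefore equals $x(a,b)$. In particular, $\bar x$ is the unique minimizer of (1) in some closed ball around $\bar x$. Since $x(a,b)$ is feasible and tends to $\bar x$, the minimizers of (12) in this ball tend to $\bar x$. They thus coincide with $x(a,b)$ for small $(a,b)$.

The optimal value $m(a,b)=f(x(a,b))-\langle a,x(a,b)\rangle$ is therefore Lipschitz, and it is concave in $a$. Where $x(\cdot)$ is differentiable, normality of $\lambda$ gives $\langle\lambda,G'(x)\,dx+db\rangle=0$. Hence $\nabla m=(-x,\lambda)$ almost everywhere, and by continuity everywhere. Apply the mean value theorem to this gradient. For any two nearby solutions,

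$$\Delta x=M_1\Delta a+M_2\Delta b,\qquad\Delta\lambda=-M_2^*\Delta a+M_3\Delta b,$$

where $M_1\succeq0$ and $\|M_i\|\le\kappa$. It follows that

$$\langle\Delta a,\Delta x\rangle+\langle\Delta b,\Delta\lambda\rangle\ge\kappa^{-1}\|\Delta x-M_2\Delta b\|^2-\kappa\|\Delta b\|^2. \tag{13}$$

Now let $s(Ad)<\infty$, and take an admissible sequence realizing this value. Choose $H\in\partial_B(\nabla\ell)(\bar x)$ with $\langle d,Hd\rangle=q(d)$. Let $x$ run slowly enough through points of differentiability of $\nabla\ell$ that define $H$. Then $x\to\bar x$ and

$$\nabla\ell(x+td)-\nabla\ell(x)=tHd+o(t).$$

Put $\tilde x=x+td$, $a=\nabla_xL(x,\lambda)$ and $b=y-G(x)$, and define $\tilde a,\tilde b$ in the same way. Then

$$\Delta b=o(t),\qquad \Delta a=tHd+G'(x)^*\Delta\lambda+o(t),\qquad G'(x)\Delta x+\Delta b=\Delta y+O(t^2).$$

Since $\Delta\lambda\to0$, the left side of (13) equals $t^2q(d)+\langle\Delta y,\Delta\lambda\rangle+o(t^2)$. Dividing by $t^2$ gives $q(d)+s(Ad)\ge\|d\|^2/\kappa$. □

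**Theorem 1.** *Let $D$ be closed and convex, let $f$ and $G$ be $C^{1,1}$, and let $(\bar x,\bar\lambda)$ be a KKT point. Conditions (ND) and (U) hold if and only if $\bar x$ is a local minimizer and every element of $\partial F(\bar x,\bar\lambda)$ is nonsingular.*

*Proof.* Sufficiency follows from Lemma 4 and Proposition 3. For necessity, the same two results give (ND) and (S).

Fix $H\in\mathcal H$ and define

$$M(V)=\begin{pmatrix}H-A^*A&A^*\\A&-V\end{pmatrix}.$$

We have $M(V)(d,Ad+\mu)=W_{H,V}(d,\mu)$. Thus the self-adjoint operators $M(V)$ are nonsingular on the convex set $\mathcal V$, and they all have the same inertia.

For small $\varepsilon>0$, the operator $M(V+\varepsilon I)$ has the same inertia as $M(V)$. By taking a Schur complement, we see that its number of positive eigenvalues equals that of

$$H-A^*A+A^*(V+\varepsilon I)^{-1}A.$$

As $\varepsilon\downarrow0$, the corresponding quadratic forms increase to $\langle d,Hd\rangle+Q_V(Ad)$. By (C), $M(V)$ has exactly $\dim X$ positive eigenvalues if and only if this limit is positive for all $d\ne0$.

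The limit is positive for $V\in\mathcal V_B$, by (S) and Lemma 2(a). It is therefore positive for all $V\in\mathcal V$. Since $H$ was arbitrary, (U) holds. □

**Corollary 1.** *Let $D=\{0\}\times K$ with $K$ as in Proposition 2, and let $f$ and $G=(h,g)$ be $C^{1,1}$. At a KKT point, the following are equivalent.*

*(a) Constraint nondegeneracy $AX+\operatorname{lin}T_D(\bar y)=Y$ holds, and $\langle d,Hd\rangle+\Upsilon(g'(\bar x)d)>0$ for every $H\in\mathcal H$ and every $d\ne0$ with $h'(\bar x)d=0$. Here $\Upsilon$ is given by (9).*

*(b) $\bar x$ is a local minimizer and every element of $\partial F(\bar x,\bar\lambda)$ is nonsingular.*

*(c) $\bar x$ is a local minimizer and $(\bar x,\bar\lambda)$ is strongly regular.*

*Proof.* The factor $\{0\}$ adds the indicator of $\{0\}$ to $s$ and $\Upsilon$, and adds the whole corresponding space to $\mathcal N$. Apply Propositions 2 and 3 and Theorem 1. □

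For $C^2$ data, (a)⇒(b) contains [6, Theorem 2].

**Definition 2.** The set $D$ is *exact* if, for all $C^{1,1}$ data in (1), every element of $\partial F$ is nonsingular at each strongly regular KKT point whose primal part is a local minimizer.

**Theorem 2.** *A closed convex set $D$ is exact if and only if $s$ is convex at every point of $\operatorname{gph}N_D$.*

*If $s$ is not convex at $(\bar y,\bar\lambda)$, exactness fails for a problem with $G$ the identity and $f$ quadratic, at the KKT point $(\bar y,\rho\bar\lambda)$ for some $\rho>0$.*

*Proof.* If $s$ is convex, then $\Upsilon=s$ by Lemma 2(c). Proposition 3 and Theorem 1 give exactness.

If $s$ is not convex, then $\rho s+\|\cdot\|^2$ is not convex for some $\rho>0$. Replace $\bar\lambda$ by $\rho\bar\lambda$. By Lemma 2(c), there are a unit vector $w$ and a number $c$ with $\Upsilon(w)<c<s(w)$. Put

$$q_\tau(d)=-c\langle w,d\rangle^2+\tau\|d-\langle w,d\rangle w\|^2 .$$

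By (C), $q_\tau+s$ is positive on the unit sphere for large $\tau$. Minimize

$$f(y)=-\langle\bar\lambda,y-\bar y\rangle+\tfrac12q_\tau(y-\bar y)$$

over $D$. Conditions (ND) and (S) hold, while (U) fails at $d=w$. Proposition 3 and Theorem 1 complete the proof. □

## 4. Nonsingularity over Homogeneous Cones

We use the realization of Section 2.1. A *diagonal pair* has the form

$$\bar y=\sum_{j\in J}E_j,\qquad\bar\lambda=-\sum_{j\notin J}c_jE_j,\qquad c_j>0.$$

The cone $N_K(\bar y)$ is the image under $-P$ of the semidefinite cone supported on the blocks outside $J$. Hence every diagonal pair is *strictly complementary*, that is, $\bar\lambda\in\operatorname{ri}N_K(\bar y)$.

The next lemma is the central step of the paper.

**Lemma 5.** *If $K$ has an unbalanced triple, then $Z$ is not a subspace at some diagonal pair.*

*Proof.* We use induction on $r$. There is nothing to prove for $r\le2$.

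*Step 1. Removing a minimal index.* Suppose that an unbalanced triple omits an index that is minimal for $\prec$. Renumber so that this index is $1$. Let $K'\subset Y'$ be the cone on the remaining indices, and write

$$y=\begin{pmatrix}x_1I&U^T\\U&y'\end{pmatrix}. \tag{14}$$

For $x_1>0$, we have $y\in K$ if and only if $\Xi(y)=y'-UU^T/x_1\in K'$. Note that $UU^T\in Y'$ by (3).

Let $(\bar y',\bar\lambda')$ be the pair given by induction for $K'$, and take $(\bar y,\bar\lambda)=(E_1+\bar y',\bar\lambda')$. Then $\Xi'(\bar y)w=w'$, and $\Xi''(\bar y)(w,\cdot)=0$ for $w\in Y'$. By Lemma 3, $Z\cap Y'$ is the corresponding set for $K'$. Thus $Z$ is not a subspace.

*Step 2. Removing a maximal index.* Suppose that an unbalanced triple omits a maximal index, renumbered as $r$. Let $K_0\subset Y_0$ be the cone on the remaining indices, and write

$$y=\begin{pmatrix}y_0&R^T\\R&xI\end{pmatrix},\qquad\lambda=\begin{pmatrix}\lambda_0&S^T\\S&-\xi I\end{pmatrix}. \tag{15}$$

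For $\xi>0$, let $T\in\mathcal T$ be the identity with $S/\xi$ inserted in its last block row. The map $u\mapsto P(T^TuT)$ is adjoint to an automorphism of $K$, so it is an automorphism of $K^\circ$. It sends $\lambda$ to $\Xi(\lambda)-\xi E_r$, where

$$\Xi(\lambda)=\lambda_0+P(S^TS)/\xi\in Y_0 .$$

Hence $\lambda\in K^\circ$ if and only if $\Xi(\lambda)\in K_0^\circ$.

Let $(\bar y_0,\bar\lambda_0)$ be the pair given by induction for $K_0$, and take $(\bar y,\bar\lambda)=(\bar y_0,\bar\lambda_0-E_r)$. Since $N_{K^\circ}=N_K^{-1}$, the set $Z$ for $K$ is the set $\mathcal N$ for $K^\circ$ at $(\bar\lambda,\bar y)$. Lemma 3, applied to $K^\circ$, shows that $Z$ equals the corresponding set for $K_0$. Again it is not a subspace.

From now on, we may assume that **every unbalanced triple contains all minimal and all maximal indices**. In particular, each such triple has the form $(1,k,r)$.

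*Step 3. There is a triple of type II.* Choose such a triple $(1,k,r)$ with $k$ as large as possible. Then

$$\text{there is no }j\text{ with }k\prec j\prec r. \tag{16}$$

Indeed, for such a $j$, the triple $(1,j,r)$ would not be of type II, so $d_{j1}\ge d_{r1}>d_{k1}$. Then $(1,k,j)$ would be of type II and would omit $r$.

Take a unit $B\in\mathcal M_{rk}$. Since $d_{r1}>d_{k1}$, there is a unit $C\in\mathcal M_{r1}$ orthogonal to $B\mathcal M_{k1}$. For $\delta>0$, let $\tau$ be the block row with entries $-C,-B,\delta I$ in positions $1,k,r$ and zeros elsewhere. Put

$$\lambda_\delta=-P(\tau^T\tau)-\sum_{j\notin\{1,k,r\}}E_j\in K^\circ .$$

The $(k,1)$ block of $\lambda_\delta$ vanishes by the choice of $C$. Hence, as $\delta\to0$,

$$\lambda_\delta\to\bar\lambda=-\sum_{j<r}c_jE_j,$$

where $c_1=n_r/n_1$, $c_k=n_r/n_k$, and the other $c_j$ equal $1$. Take $\bar y=E_r$. The two matrices

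$$\delta^2E_1+\delta\hat C+E_r,\qquad\delta^2E_k+\delta\hat B+E_r$$

belong to $K$ and are orthogonal to $\lambda_\delta$. Dividing their difference by $\delta$ shows that $\hat C-\hat B\in Z$. Replacing $B$ by $-B$ shows that $\hat C+\hat B\in Z$. It remains to prove that $\hat B\notin Z$.

Suppose that an admissible sequence satisfies $(\Delta y,\Delta\lambda)/t\to(\hat B,0)$. We use the notation (15) and identify $B$ with the block row that has $B$ in position $k$. Apply (4) with $T$ in the off-diagonal part of the last row, with $T=E_r$, and with $T$ in the algebra $\mathcal T_0$ of $K_0$. By (3), the blocks of $Sy_0$ lie in the spaces $\mathcal M_{rj}$, so we obtain

$$Sy_0=\xi R,\qquad\langle S,R\rangle=n_r\xi x,\qquad\operatorname{tr}(\lambda_0Ty_0)=-\langle S,RT^T\rangle\quad(T\in\mathcal T_0). \tag{17}$$

The same identities hold for the second pair of the sequence.

The limit of $\lambda_0$ is diagonal and negative definite. Testing with single blocks $T$ and using continuity, we find $c>0$ such that eventually

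$$\|u\|\le c\max_{T\in\mathcal T_0,\ \|T\|\le1}|\operatorname{tr}(\lambda_0Tu)|\qquad(u\in Y_0). \tag{18}$$

Put $\varepsilon=\|S\|$. By (17) and (18), $\|y_0\|=O(\varepsilon\|R\|)$. Since $y\succeq0$ and $x\to1$, we also have $\|R\|^2=O(\|y_0\|)$. Writing $\lambda=-P\Lambda$ with $\Lambda\succeq0$ gives $\varepsilon^2\le n_r\xi\,|\operatorname{tr}\lambda_0|$. Combining these bounds with the second identity in (17), we get

$$\|R\|=O(\varepsilon),\qquad\|y_0\|=O(\varepsilon^2),\qquad\xi\asymp\varepsilon^2. \tag{19}$$

The second pair satisfies the same bounds with $\tilde\varepsilon=\|\tilde S\|$. Since $\Delta R=tB+o(t)$, we have $t=O(\varepsilon+\tilde\varepsilon)$. Also $|\tilde\varepsilon-\varepsilon|=o(t)$. Consequently $\varepsilon>0$ eventually, $\tilde\varepsilon/\varepsilon\to1$, and $t=O(\varepsilon)$.

Subtracting the two copies of the last identity in (17) gives, uniformly for $\|T\|\le1$,

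$$\operatorname{tr}(\lambda_0T\Delta y_0)+\langle S,\Delta R\,T^T\rangle=o(t\varepsilon). \tag{20}$$

By (6), $\langle\lambda,\Delta y\rangle=o(t^2)$. Since $\xi\Delta x=o(t\varepsilon^2)$, this gives

$$\langle\lambda_0,\Delta y_0\rangle+2\langle S,\Delta R\rangle=o(t\varepsilon).$$

Comparing this with (20) for $T$ a multiple of the identity, we obtain

$$\langle S,\Delta R\rangle=o(t\varepsilon),\qquad\text{and hence}\qquad\langle S,B\rangle=o(\varepsilon). \tag{21}$$

For $k<j<r$, the $j$th block of $BT^T$ is $BT_{jk}^T\in\mathcal M_{rj}$, which vanishes by (16). Thus $BT^T$ is a scalar multiple of $B$ for every $T\in\mathcal T_0$. By (21), the second term in (20) is $o(t\varepsilon)$. Then (18) gives $\Delta y_0=o(t\varepsilon)$.

Subtracting the two copies of the second identity in (17) and using (21) gives $\Delta\xi=o(t\varepsilon)$. The first identity in (17) now yields

$$\xi\,\Delta R=S\,\Delta y_0+\Delta S\,\tilde y_0-\Delta\xi\,\tilde R=o(t\varepsilon^2).$$

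By (19), the left side has exact order $t\varepsilon^2$. This contradiction proves that $\hat B\notin Z$.

*Step 4. There is no triple of type II.* Let $(1,k,r)$ be of type I. We first show that $r=3$. Since $1\prec k$ and $1\prec r$, the only minimal index is $1$. Thus $1\prec j$ for all $j>1$.

Suppose that there is an index $j\notin\{1,k,r\}$. The triple formed by $1,j,k$ omits $r$, so its three dimensions all equal $d_{k1}>0$. The triple formed by $j,k,r$ omits $1$, so $d_{rj}=d_{rk}\in\{0,d_{k1}\}$.

If $d_{rk}=d_{k1}$, then $(1,k,r)$ is of type II, which is excluded. Hence $d_{rj}=d_{rk}=0$, and $(1,j,r)$ is also unbalanced. Every maximal index then lies in both $\{1,k,r\}$ and $\{1,j,r\}$, so $r$ is the only one. This forces $k\prec r$, a contradiction. Therefore $r=3$ and $k=2$.

Take a unit $B\in\mathcal M_{21}$. Since $d_{31}>d_{32}$, there is a unit $C\in\mathcal M_{31}$ with $CB^T=0$. Let $\bar y=E_2+E_3$ and $\bar\lambda=-E_1/n_1$. A Schur complement shows that

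$$y(\alpha,\beta)=\delta^2E_1+E_2+E_3+\delta(\alpha\hat B+\beta\hat C)\in K\qquad(|\alpha|,|\beta|\le1).$$

For $\tau=(C,0,-\delta I)$, the vector $-P(\tau^T\tau)/n_3$ is normal to $K$ at every $y(\alpha,1)$. It tends to $\bar\lambda$ as $\delta\to0$. Hence $\hat B\in Z$. Using $\tau=(B,-\delta I,0)$ and $n_2$ in the same way gives $\hat C\in Z$.

We show that $w=\hat B+\hat C\notin Z$. In the notation (14), $K$ is described near $\bar y$ by

$$x_1\ge\max_{\|\eta\|=1}\phi_\eta(y),\qquad\phi_\eta(y)=\|U^T(y')^{-1/2}\eta\|^2 .$$

The functions $\phi_\eta$ are smooth, jointly in $(y,\eta)$. The block $U$ of $w$ satisfies $UU^T=I$, so $\phi_\eta(\bar y+tw)=t^2$ for every unit $\eta$.

Consider an admissible sequence with $\Delta y/t\to w$. By Danskin's theorem,

$$\lambda=\omega\sum_ip_i\nabla(\phi_{\eta_i}-x_1)(y),$$

where the $p_i$ are convex weights, $\phi_{\eta_i}(y)=x_1$, and $\omega=-\langle\lambda,E_1\rangle\to1$. Taylor's formula gives, uniformly in $i$,

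$$0\ge\phi_{\eta_i}(\tilde y)-\tilde x_1=\langle\nabla(\phi_{\eta_i}-x_1)(y),\Delta y\rangle+t^2+o(t^2).$$

Thus $-\langle\lambda,\Delta y\rangle\ge t^2+o(t^2)$, and (6) gives $s(w)\ge1$. Hence $w\notin Z$. □

We can now state the main result. A *generalized quadratic form* is a function that is a quadratic form on a subspace and equals $+\infty$ outside it.

**Theorem 3.** *Let $K$ be a homogeneous cone in a finite-dimensional space with an arbitrary inner product. The following are equivalent.*

*(a) $K$ is symmetric.*

*(b) $K$ is exact.*

*(c) At every point of $\operatorname{gph}N_K$, the function $s$ is a generalized quadratic form.*

*(d) $K$ is $C^2$-cone reducible at each of its points.*

*If these conditions fail, there is a quadratic function $f$ such that the problem $\min\{f(y):y\in K\}$ has a local minimizer $\bar y$, with multiplier $\bar\lambda$, having all of the following properties:*

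*(i) constraint nondegeneracy, strict complementarity and strong regularity hold;*

*(ii) the strong second-order sufficient condition holds, that is,*

$$\langle d,\nabla^2f(\bar y)d\rangle-\sup_{v\in T_K^2(\bar y,d)}\langle\bar\lambda,v\rangle>0$$

*for all nonzero $d$ in the affine hull of the critical cone, where $T_K^2$ is the outer second-order tangent set;*

*(iii) $\partial F(\bar y,\bar\lambda)$ contains a singular element.*

*Proof.* Proposition 2 and the invariance of $s$ under linear isomorphisms give (a)⇒(c). Since $s\ge0$, Theorem 2 gives (c)⇒(b).

For (a)⇒(d), take the Peirce decomposition with respect to the support idempotent of a given point of $K$. Near that point, an element lies in $K$ if and only if its Schur complement lies in the symmetric cone of the Peirce $0$-space [20]. The Schur complement map is smooth, vanishes at the given point, and has a surjective derivative there. This is a cone reduction.

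Now suppose that $K$ is not symmetric. By Lemmas 1 and 5, there is a strictly complementary pair $(\bar y,\bar\lambda)$ at which $Z$ is not a subspace. Since $Z$ is the zero set of the even, nonnegative, homogeneous function $s$, this function is not convex.

After rescaling $\bar\lambda$, Theorem 2 provides a quadratic $f$ for which $\bar y$ is a strongly regular local minimizer and (iii) holds. So (b) fails. Nondegeneracy is automatic because $G$ is the identity, which completes (i).

By strict complementarity, the critical cone is the subspace $N_K(\bar y)^\perp$. Proposition 3 gives $c>0$ with $f(y)\ge f(\bar y)+c\|y-\bar y\|^2$ on $K$ near $\bar y$. Let $d$ be critical and let $v\in T_K^2(\bar y,d)$. Evaluating this inequality at feasible points $\bar y+td+\frac12t^2v+o(t^2)$ gives

$$\langle d,\nabla^2f(\bar y)d\rangle-\langle\bar\lambda,v\rangle\ge2c\|d\|^2 .$$

This proves (ii).

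Finally, suppose that $K$ were $C^2$-cone reducible at $\bar y$ to a pointed cone $D_0$. In the notation of Lemma 3, strict complementarity would give $\bar\mu\in\operatorname{int}D_0^\circ$. Then $\mathcal P_0$ would consist of all pairs $(0,\nu)$. By Lemma 3, $\mathcal P$ and $Z$ would be subspaces, a contradiction. Thus (d) fails as well. □

## 5. Application

We apply the criterion to the generalized Newton iteration

$$u^{k+1}=u^k-W_k^{-1}F(u^k),\qquad W_k\in\partial F(u^k),\quad u^k=(x^k,\lambda^k). \tag{22}$$

The following proposition enlarges the class of cones to which the application extends. It also shows that homogeneity cannot be omitted from Theorem 3.

**Proposition 4.** *Every proper cone in $\mathbb R^3$ is exact, and finite products of exact sets are exact. There is a proper cone in $\mathbb R^4$ that is not exact.*

*Proof.* Let $K\subset\mathbb R^3$ be proper. If $\bar\lambda=0$, approximation by interior points gives $s=0$. Let $\bar\lambda\ne0$. By (6), $s$ is infinite outside the plane $\bar\lambda^\perp$.

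Suppose that $\bar y\ne0$. We have $\langle\Delta y,\Delta\lambda\rangle=-\langle y,\tilde\lambda\rangle-\langle\tilde y,\lambda\rangle$, and both terms are nonnegative. Multiplying $\tilde y$ by $1+\tau t$ therefore shows that $s(w+\tau\bar y)=s(w)$ for all $\tau$. An even function of degree two on a plane with this invariance is a generalized quadratic form.

Suppose that $\bar y=0$. Multiplying $y$, $\tilde y$ and $t$ by a common factor shows that $s$ takes only the values $0$ and $+\infty$. The set $Z$ contains $Z_0=\operatorname{span}(K\cap\bar\lambda^\perp)$. If a sequence realizes some $w\in Z\setminus Z_0$, then $\|y\|/t\to\infty$. Along a subsequence, $y/\|y\|\to p\in Z_0$. Multiplying $y$ by $1-\tau t/\|y\|$ shows that $w+\tau p\in Z$ for all $\tau$, so $Z=\bar\lambda^\perp$. Thus $Z$ is a subspace in either case, and Theorem 2 applies.

For a product of sets, $\mathcal V$ is the product of the corresponding sets. Lemma 2(b), applied at $(\bar y,\bar\lambda/\sigma)$, shows that the envelopes $e_\sigma$ add. Letting $\sigma\to\infty$ shows that the functions $s$ add, so convexity is preserved.

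Finally, take

$$K=\{y\in\mathbb R^4:y_1,y_2\ge0,\ y_1y_2\ge\max(y_3^2,y_4^2)\},\qquad(\bar y,\bar\lambda)=(e_1,-e_2).$$

The edges of the square $\{(1,\delta^2,\delta\alpha,\delta\beta):|\alpha|,|\beta|\le1\}$ have normals tending to $\bar\lambda$ as $\delta\to0$. Hence $e_3,e_4\in Z$. The last argument of Step 4, applied to $y_3^2/y_1$ and $y_4^2/y_1$, gives $s(e_3+e_4)\ge1$. So $s$ is not convex. □

**Theorem 4.** *Let $D$ be a finite product whose factors are $\{0\}$, symmetric cones, or proper cones in $\mathbb R^3$ definable in an o-minimal structure. Let $\nabla f$ and $G'$ be locally Lipschitz and semismooth. Suppose that $\bar x$ is a local minimizer and that $(\bar x,\bar\lambda)$ is strongly regular. Then, from every starting point close enough to $(\bar x,\bar\lambda)$, the iteration (22) is well defined for every choice of $W_k$ and converges superlinearly to $(\bar x,\bar\lambda)$.*

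*Proof.* By Theorem 3 and Proposition 4, $D$ is exact. Hence every element of $\partial F(\bar x,\bar\lambda)$ is nonsingular. The projector onto each factor is Lipschitz and definable, and is therefore semismooth [21]. Thus $F$ is semismooth. The conclusion follows from the local convergence theorem of Qi and Sun [22] for semismooth maps with a nonsingular generalized Jacobian. □

The exponential cone and the three-dimensional power cones are admissible factors in Theorem 4.

## 6. Conclusion

For $C^{1,1}$ data and any closed convex constraint set, (ND) and (U) characterize Jacobian nonsingularity at local minimizers. Over symmetric cones they are constraint nondegeneracy and the strong second-order sufficient condition. Over every other homogeneous cone, these two classical conditions do not imply nonsingularity, even when strict complementarity and strong regularity are added. For such cones Theorem 1 remains valid, but we have not obtained a closed formula for $\Upsilon$ comparable to (9).

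## References

[1] S. M. Robinson, "Strongly regular generalized equations," *Mathematics of Operations Research*, vol. 5, pp. 43–62, 1980.

[2] D. Klatte and K. Tammer, "Strong stability of stationary solutions and Karush–Kuhn–Tucker points in nonlinear optimization," *Annals of Operations Research*, vol. 27, pp. 285–307, 1990.

[3] J. F. Bonnans and H. Ramírez, "Perturbation analysis of second-order cone programming problems," *Mathematical Programming*, vol. 104, pp. 205–227, 2005.

[4] D. Sun, "The strong second-order sufficient condition and constraint nondegeneracy in nonlinear semidefinite programming and their implications," *Mathematics of Operations Research*, vol. 31, pp. 761–776, 2006.

[5] L. Kong, L. Tunçel, and N. Xiu, "Equivalent conditions for Jacobian nonsingularity in linear symmetric cone programming," *Journal of Optimization Theory and Applications*, vol. 148, pp. 364–389, 2011.

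[6] Y. Wang and D. Kong, "Jacobian nonsingularity in nonlinear symmetric conic programming problems and its application," published 31 December 2020.

[7] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, 2000.

[8] J. Ma and D. Sun, "The Aubin property for generalized equations over $C^2$-cone reducible sets," arXiv:2509.14194.

[9] P. Tang and C. Wang, "Perturbation analysis of a class of composite optimization problems," arXiv:2401.10728, version of March 2026.

[10] W. Ouyang and A. Milzarek, "Variational properties of decomposable functions. Part II: Strong second-order theory," arXiv:2311.07276.

[11] R. T. Rockafellar, "Augmented Lagrangians and hidden convexity in sufficient conditions for local optimality," *Mathematical Programming*, vol. 198, pp. 159–194, 2023.

[12] M. Benko and R. T. Rockafellar, "Primal–dual stability in local optimality," *Journal of Optimization Theory and Applications*, vol. 203, 2024.

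[13] H. Gfrerer and J. V. Outrata, "Characterizations of the Aubin property of the KKT-mapping in composite optimization by SC derivatives and quadratic bundles," arXiv:2602.05684.

[14] L. Tunçel and L. Vandenberghe, "Linear optimization over homogeneous matrix cones," *Acta Numerica*, vol. 32, pp. 675–747, 2023.

[15] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.

[16] J. Warga, "Fat homeomorphisms and unbounded derivate containers," *Journal of Mathematical Analysis and Applications*, vol. 81, pp. 545–560, 1981.

[17] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Clarendon Press, 1994.

[18] H. Ishi, "Matrix realization of a homogeneous cone," in *Geometric Science of Information*, Lecture Notes in Computer Science, vol. 9389, pp. 248–256, Springer, 2015.

[19] E. B. Vinberg, "The structure of the group of automorphisms of a homogeneous convex cone," *Transactions of the Moscow Mathematical Society*, vol. 13, pp. 63–93, 1965.

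[20] M. S. Gowda and R. Sznajder, "Schur complements, Schur determinantal and Haynsworth inertia formulas in Euclidean Jordan algebras," *Linear Algebra and Its Applications*, vol. 432, pp. 1553–1559, 2010.

[21] J. Bolte, A. Daniilidis, and A. Lewis, "Tame functions are semismooth," *Mathematical Programming*, vol. 117, pp. 5–19, 2009.

[22] L. Qi and J. Sun, "A nonsmooth version of Newton's method," *Mathematical Programming*, vol. 58, pp. 353–367, 1993.
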